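# A SHORT PROOF OF SOLVABILITY AND CONVERGENCE FOR GENERALIZED NONLINEAR VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the three theorems of Zhang, Liu and Kang on generalized nonlinear variational-like inequalities. No fixed point theorem or KKM-type result is used, and their two convergence theorems follow from a single three-point inequality. Under their convexity, Lipschitz and monotonicity hypotheses, we obtain a unique solution and strong convergence of the auxiliary principle algorithm for suitable step sizes. In reflexive Banach spaces, where $\eta$ is assumed additive, solvability becomes a conclusion instead of a hypothesis. In that theorem we correct a sign in the printed step-size bound, and show by an example that the correction is needed. In Hilbert spaces, the derivative of the auxiliary functional need only be continuous instead of Lipschitz continuous.

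*2020 Mathematics Subject Classification.* 47J20, 49J40.

*Key words and phrases.* variational-like inequality, auxiliary principle technique, strongly monotone bifunction, reflexive Banach space, Hilbert space.

## 1. Introduction

In a variational-like inequality the difference $v-u$ is replaced by a mapping $\eta(v,u)$. Such problems are usually solved by the auxiliary principle technique; see Glowinski-Lions-Trémolières [6] and Cohen [3]. Zhang-Liu-Kang [14] applied this technique to a class containing many earlier problems, and gave three theorems:

- Their Theorem 3.1 solves the auxiliary problem, by a minimax inequality of Chowdhury-Tan [2].
- Their Theorem 4.1 proves convergence in reflexive Banach spaces, assuming that a solution exists.
- Their Theorem 5.1 proves existence and convergence in Hilbert spaces, by a separate argument based on Banach's fixed point theorem.

Later work on related problems, such as Liu-Zheng-Ume-Kang [9], also combines KKM theory with Banach's theorem.

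We prove all three by one argument. The data are collected in a function $\Phi_u(w,v)$ that is antisymmetric in $(w,v)$. A single inequality for $\Phi$, condition (8) below, then does two jobs. With two of its points equal, it says that the problem is strongly monotone, so the lemma that solves the auxiliary problem also solves the original one. At two consecutive iterates and the solution, it gives convergence. Each convergence theorem is thus reduced to a brief check of (8). The only outside facts used are:

- strict separation of convex sets in $\mathbb R^n$;
- the existence of a continuous affine minorant of a proper lower semicontinuous convex function;
- weak compactness of closed bounded convex sets in a reflexive space.

The step-size bound printed in [14, Theorem 4.1] contains $t+s$, while its proof uses $t-s$. The printed version is false (Remark 4.1), and we prove the version with $t-s$. The other two theorems are proved as stated, under weaker hypotheses.

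The ingredients are classical. Lemma 2.1 is a known result on equilibrium problems; compare Blum-Oettli [1]. Its proof follows Minty's method [11] (see also Lassonde [8]), and its finite step is the standard fact on symmetric games found in Gale-Kuhn-Tucker [5]. For related existence arguments, see Ruiz Galán [13], Montiel López [12] and Conger-Hoffmann-Savaré [4]. The telescoping argument is Cohen's [3]. It was carried over to equilibrium problems by Mastroeni [10], under a three-point condition akin to (8); see Huang-Lan-Teo [7] for Banach spaces. The elementary estimates used to check (8) are adapted from [14]. Our contribution is the reduction of both convergence theorems, existence included, to (8).

## 2. Preliminaries

Let $D$ be a closed convex subset of a real reflexive Banach space $B$. We assume that $D$ has more than one point, since for a single point all conclusions are trivial. Let $a$ be a bilinear form, and let $b$ be linear in its first argument, with $b(x,\cdot)$ convex on $D$ for $x\in D$. Suppose that, for some $\alpha,\beta,\gamma>0$,

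$$a(x,x)\ge\alpha\|x\|^2,\qquad |a(x,y)|\le\beta\|x\|\|y\|,\qquad |b(x,y)-b(x,z)|\le\gamma\|x\|\|y-z\|. \tag{1}$$

These bounds follow from (1a), (1b), (2c) and (2d) of [14]. As in that paper, $a$, $b$ and their bounds are applied both to points of $D$ and to differences of such points.

Fix $T,A:D\to B^*$, $N:B^*\times B^*\to B^*$, $\eta:D\times D\to B$, $g:B\to D$ and $w^*\in B^*$, and write $Pu=N(Tu,Au)-w^*$. The *generalized nonlinear variational-like inequality problem* asks for $u\in D$ such that

$$a(u,v-u)+b(gu,v)-b(gu,u)\ge\langle Pu,\eta(v,u)\rangle,\qquad\forall v\in D. \tag{2}$$

The following conditions from [14] are in force throughout.

**Assumption 2.1.**

(a) $\eta(x,y)=-\eta(y,x)$ for all $x,y\in D$.

(b) For all $u,w\in D$, the function $v\mapsto\langle Pu,\eta(w,v)\rangle$ is convex and lower semicontinuous.

(c) The auxiliary functional $h:D\to\mathbb R$ has a continuous derivative $h'$, and for some $\mu>0$,

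$$\Delta(v,w):=h(v)-h(w)-\langle h'(w),v-w\rangle\ge\frac\mu2\|v-w\|^2,\qquad\forall v,w\in D.$$

Adding the inequalities for $\Delta(v,w)$ and $\Delta(w,v)$ gives

$$\langle h'(v)-h'(w),v-w\rangle\ge\mu\|v-w\|^2. \tag{3}$$

For $u,v,w\in D$, put

$$\Phi_u(w,v)=a(u,v-w)+b(gu,v)-b(gu,w)+\langle Pu,\eta(w,v)\rangle .$$

Then $\Phi_u(w,v)=-\Phi_u(v,w)$, and $\Phi_u(w,\cdot)$ is convex and lower semicontinuous. Hence $\Phi_u(w,w)=0$ and $\Phi_u(\cdot,v)$ is upper semicontinuous. Problem (2) says that $\Phi_u(u,v)\ge0$ for all $v\in D$.

**Lemma 2.1.** *Let $f:D\times D\to\mathbb R$ and $\kappa>0$ satisfy, for all $x,y\in D$:*

(i) *$f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous;*

(ii) *$f(\cdot,y)$ is upper semicontinuous;*

(iii) *$f(x,y)+f(y,x)\le-2\kappa\|x-y\|^2$.*

*Then exactly one $w\in D$ satisfies $f(w,v)\ge0$ for all $v\in D$.*

*Proof.* Put $\varphi(v,w)=f(v,w)+\kappa\|v-w\|^2$ and $K_v=\{w\in D:\varphi(v,w)\le0\}$. The set $K_v$ is closed and convex, and it is bounded because $f(v,\cdot)$ has a continuous affine minorant. So it is weakly compact.

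Given $v_1,\dots,v_n\in D$, let $M$ be the matrix $(\varphi(v_i,v_j))$ and let $\Sigma$ be the set of probability vectors in $\mathbb R^n$. By (iii), $p\cdot Mp\le0$ for all $p\in\Sigma$. Some $\lambda\in\Sigma$ satisfies $M\lambda\le0$ in every coordinate. Otherwise, strictly separating the compact convex set $M\Sigma$ from the cone $(-\infty,0]^n$ would give $p\in\Sigma$ with $p\cdot M\lambda>0$ for all $\lambda\in\Sigma$, which fails at $\lambda=p$. By convexity, $\varphi(v_i,\sum_j\lambda_jv_j)\le(M\lambda)_i\le0$ for every $i$. Thus any finitely many of the sets $K_v$ intersect, and by compactness some $w$ lies in all of them.

For $v\in D$ and $0<r<1$, put $v_r=rv+(1-r)w$. Since $f(v_r,w)\le0$,

$$0=f(v_r,v_r)\le rf(v_r,v)+(1-r)f(v_r,w)\le rf(v_r,v).$$

Dividing by $r$ and letting $r\to0$, we get $f(w,v)\ge0$ from (ii). Two solutions $w,w'$ satisfy $f(w,w')+f(w',w)\ge0$, so they coincide by (iii). □

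## 3. Unique solvability of the auxiliary problem

Given $\rho>0$ and $u\in D$, the auxiliary problem of [14] asks for $w\in D$ such that

$$\langle h'(w)-h'(u),v-w\rangle+\rho\,\Phi_u(w,v)\ge0,\qquad\forall v\in D. \tag{4}$$

**Theorem 3.1.** *Under Assumption 2.1, problem (4) has a unique solution for every $u\in D$ and $\rho>0$.*

*Proof.* Let $f(w,v)$ be the left side of (4). Conditions (i) and (ii) of Lemma 2.1 follow from the properties of $\Phi_u$ and the continuity of $h'$. The terms containing $\Phi_u$ cancel in $f(w,v)+f(v,w)$, so (3) gives (iii) with $\kappa=\mu/2$. □

**Remark 3.1.** This contains [14, Theorem 3.1]. The proof uses neither Lipschitz continuity of $\eta$ nor linearity of $b$ in its first argument.

**Algorithm 3.1** ([14]). *Choose $u_0\in D$. For $n\ge0$, let $u_{n+1}$ be the solution of (4) with $u=u_n$, so that*

$$\langle h'(u_{n+1})-h'(u_n),v-u_{n+1}\rangle\ge\rho\,\Phi_{u_n}(v,u_{n+1}),\qquad\forall v\in D. \tag{5}$$

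## 4. Existence and convergence in reflexive Banach spaces

Both convergence theorems of [14] assume the following.

**Assumption 4.1.** The mapping $N$ is Lipschitz continuous in its first and second arguments with constants $\sigma_1$ and $\sigma_2$. The mappings $T,A,g$ are Lipschitz continuous with constants $\tau,\delta,\theta$, respectively, and $\|\eta(x,y)\|\le\xi\|x-y\|$ for all $x,y\in D$.

For $x,z\in D$, put $E_{x,z}=\Phi_x-\Phi_z$. Explicitly,

$$E_{x,z}(w,v)=a(x-z,v-w)+b(gx-gz,v)-b(gx-gz,w)+\langle Px-Pz,\eta(w,v)\rangle. \tag{6}$$

By (1) and Assumption 4.1,

$$|E_{x,z}(w,v)|\le L\|x-z\|\|v-w\|,\qquad L:=\xi\tau\sigma_1+\xi\delta\sigma_2+\gamma\theta+\beta. \tag{7}$$

**Proposition 4.1.** *Let Assumptions 2.1 and 4.1 hold, let $\rho>0$, and suppose that for some $c>0$,*

$$\frac\mu2\|y-x\|^2+\rho E_{x,z}(z,y)\ge c\|x-z\|^2,\qquad\forall x,y,z\in D. \tag{8}$$

*Then (2) has a unique solution $u$, and every sequence generated by Algorithm 3.1 converges strongly to $u$.*

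*Proof.* We apply Lemma 2.1 to $f(x,v)=\Phi_x(x,v)$. Condition (i) is clear. By (7), $f(x,v)\le\Phi_z(x,v)+L\|x-z\|\|v-x\|$, and letting $x\to z$ gives (ii). Since $E_{x,z}(z,x)=-f(x,z)-f(z,x)$, taking $y=x$ in (8) gives (iii). So (2) has a unique solution $u$.

Write $x=u_n$ and $y=u_{n+1}$. Using in turn the definition of $\Delta$, inequality (5), the fact that $\Phi_u(u,y)\ge0$, and (8), we obtain

$$\begin{aligned}
\Delta(u,x)-\Delta(u,y)&=\Delta(y,x)+\langle h'(y)-h'(x),u-y\rangle\\
&\ge\frac\mu2\|y-x\|^2+\rho\,\Phi_x(u,y)\\
&\ge\frac\mu2\|y-x\|^2+\rho E_{x,u}(u,y)\ \ge\ c\|x-u\|^2.
\end{aligned} \tag{9}$$

Summing over $n$ gives $c\sum_n\|u_n-u\|^2\le\Delta(u,u_0)$. Hence $u_n\to u$. □

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold. Suppose that there are $t,s>0$ such that, for all $x,y,z\in D$ and $p\in B^*$:*

(a) *$\eta(x,y)=\eta(x,z)+\eta(z,y)$;*

(b) *$\langle N(Tx,p)-N(Tz,p),\eta(z,x)\rangle\ge t\|x-z\|^2$;*

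(c) *$\langle N(p,Ax)-N(p,Az),\eta(z,x)\rangle\ge-s\|x-z\|^2$.*

*If*

$$0<\rho<\frac{2\mu(t-s-\gamma\theta+\alpha)}{L^2}, \tag{10}$$

*then (2) has a unique solution, and every sequence generated by Algorithm 3.1 converges strongly to it.*

*Proof.* Put $m=t-s-\gamma\theta+\alpha$. In (6), write

$$Px-Pz=[N(Tx,Ax)-N(Tz,Ax)]+[N(Tz,Ax)-N(Tz,Az)].$$

Then (1), (b) and (c) give $E_{x,z}(z,x)\ge m\|x-z\|^2$. By (a), $E_{x,z}(z,y)=E_{x,z}(z,x)+E_{x,z}(x,y)$. So by (7), the left side of (8) is at least

$$\frac\mu2\|y-x\|^2-\rho L\|x-z\|\|y-x\|+\rho m\|x-z\|^2\ \ge\ \rho\Big(m-\frac{\rho L^2}{2\mu}\Big)\|x-z\|^2 .$$

The last coefficient is positive by (10), and Proposition 4.1 applies. □

**Remark 4.1.** Condition (a) implies Assumption 2.1(a). Conditions (b) and (c) are the $(t,\eta)$-relaxed Lipschitz and $(s,\eta)$-pseudocontractive conditions of [14]. Thus Theorem 4.1 is [14, Theorem 4.1] without the hypothesis that a solution exists, and with the sign of $s$ that its proof uses.

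The printed bound, with $t+s$ in place of $t-s$, is not sufficient. Take $B=D=\mathbb R$, $w^*=0$, $b=0$, $g=\mathrm{id}$ and

$$a(x,y)=xy,\quad N(p,q)=p+q,\quad Tx=-x,\quad Ax=3x,\quad \eta(x,y)=x-y,\quad h(x)=x^2/2.$$

The hypotheses hold with $s=\delta=3$ and all other constants equal to $1$, and the printed bound is $\rho<2/9$. Problem (2) has the solution $0$, but $u_{n+1}=(1+\rho)u_n$, which diverges whenever $u_0\ne0$.

## 5. Existence and convergence in Hilbert spaces

In a Hilbert space, (8) can be checked without additivity of $\eta$.

**Theorem 5.1.** *Let $B$ be a Hilbert space, and let Assumptions 2.1 and 4.1 hold. Suppose that there are $\varepsilon,\varsigma>0$ such that, for all $x,z\in D$ and $p\in B$:*

(a) *$\langle N(Tx,p)-N(Tz,p),x-z\rangle\le-\varepsilon\|x-z\|^2$;*

(b) *$\langle x-z,\eta(x,z)\rangle\ge\varsigma\|x-z\|^2$.*

*Put $\ell=\sigma_1\tau$ and $k=\ell\sqrt{1-2\varsigma+\xi^2}+\sigma_2\delta\xi+\gamma\theta+\beta$. If $\rho>0$ and*

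$$q:=\frac1\mu\Big(\sqrt{\mu^2-2\mu\varepsilon\rho+\ell^2\rho^2}+k\rho\Big)<1, \tag{11}$$

*then (2) has a unique solution, and every sequence generated by Algorithm 3.1 converges strongly to it.*

*Proof.* Conditions (a) and (b) force $\varepsilon\le\ell$ and $\varsigma\le\xi$, so the square roots are real. Given $x,y,z\in D$, put $d=x-z$, $d'=y-z$ and $S=N(Tz,Ax)-N(Tx,Ax)$. Then

$$\|S\|\le\ell\|d\|,\qquad\langle S,d\rangle\ge\varepsilon\|d\|^2,\qquad\|Pz-Px-S\|\le\sigma_2\delta\|d\|.$$

Expanding squared norms gives

$$\|\eta(y,z)-d'\|\le\sqrt{1-2\varsigma+\xi^2}\,\|d'\|,\qquad\|\mu d-\rho S\|\le(\mu q-k\rho)\|d\|.$$

The last term of $E_{x,z}(z,y)$ in (6) equals

$$\langle S,d'\rangle+\langle S,\eta(y,z)-d'\rangle+\langle Pz-Px-S,\eta(y,z)\rangle,$$

so $E_{x,z}(z,y)\ge\langle S,d'\rangle-k\|d\|\|d'\|$. Since $y-x=d'-d$, the left side of (8) is at least

$$\begin{aligned}
&\frac\mu2\big(\|d\|^2+\|d'\|^2\big)-\langle\mu d-\rho S,d'\rangle-k\rho\|d\|\|d'\|\\
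&\qquad\ge\frac\mu2\big(\|d\|^2+\|d'\|^2-2q\|d\|\|d'\|\big)\ \ge\ \frac\mu2(1-q^2)\|d\|^2 .
\end{aligned}$$

Proposition 4.1 applies. □

It remains to see that the step-size condition of [14, Theorem 5.1] implies (11). Our constants $\tau,\delta,\theta$, and the constant $\Lambda$ below, are called $t,s,\delta,\tau$ in that theorem.

**Corollary 5.1** ([14, Theorem 5.1]). *Theorem 5.1 remains true if (11) is replaced by the following hypotheses. The derivative $h'$ is $\Lambda$-Lipschitz continuous. With*

$$e=\sqrt{\Lambda^2-2\mu+1},\quad\nu=\mu-e,\quad\rho_0=\frac{\varepsilon-k\nu}{\ell^2-k^2},\quad R=(\varepsilon-k\nu)^2-(1-\nu^2)(\ell^2-k^2),$$

*we have $0<\rho<\nu/k$, and either*

$$\ell>k,\quad R>0,\quad|\rho-\rho_0|<\frac{\sqrt R}{\ell^2-k^2},\qquad\text{or}\qquad\ell<k,\quad|\rho-\rho_0|>\frac{\sqrt R}{k^2-\ell^2}.$$

*Proof.* Let $\zeta$ be the complex number $\varepsilon+i\sqrt{\ell^2-\varepsilon^2}$. In either case,

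$$|1-\rho\zeta|^2-(\nu-k\rho)^2=(\ell^2-k^2)(\rho-\rho_0)^2-\frac R{\ell^2-k^2}<0,$$

so $|1-\rho\zeta|<\nu-k\rho$. By (3), $\Lambda\ge\mu$, and hence $e\ge|\mu-1|$. Therefore

$$\mu q=|\mu-\rho\zeta|+k\rho\le|\mu-1|+|1-\rho\zeta|+k\rho<e+\nu=\mu,$$

which is (11). □

**Remark 5.1.** The geometric rate obtained in the proof of [14, Theorem 5.1] has a counterpart here. If $h'$ is $\Lambda$-Lipschitz continuous, then $\Delta(u,x)\le\langle h'(u)-h'(x),u-x\rangle\le\Lambda\|x-u\|^2$. So (9) gives $\Delta(u,u_{n+1})\le(1-c/\Lambda)\Delta(u,u_n)$, and the convergence in both Theorem 4.1 and Theorem 5.1 is then geometric.
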